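# Sharp Limits on Step Sizes for Automatic Differentiation of Gradient Descent on Strongly Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehmood and Ochs proved convergence of the derivative iterates of (proximal) gradient descent for step sizes in a compact subset of $(0,2/L)$. We determine how far this condition can be relaxed for gradient descent with predetermined steps on $C^2$, $\mu$-strongly convex, $L$-smooth parametric problems with $\mu<L$.

Convergence of the iterates implies convergence of their derivatives on all such problems if and only if three conditions hold: the steps are bounded, they are not summable, and every stretch of the schedule damps quadratics exponentially in the sum of its steps, with uniform constants. For every other schedule that minimizes the quadratics of the class, we construct a problem whose iterates converge uniformly while their derivatives are unbounded at every parameter. Independent uniform steps in $(4/(3L),2/L)$ fail almost surely at one parameter of a fixed problem.

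For Lipschitz second derivatives and steps bounded away from zero, no upper bound on the steps is needed: a linear worst-case rate of the iterates passes to the derivatives at every parameter, up to a polynomial factor. This is false for every Hölder exponent below one.

## 1 Introduction

Let $f(\cdot,u)$ be a strongly convex objective with minimizer $\psi(u)$. Given a *schedule* of positive numbers $(\alpha_k)_{k\ge0}$, gradient descent generates
$$
x_{k+1}(u):=x_k(u)-\alpha_k\nabla_x f(x_k(u),u). \tag{$\mathcal G$}
$$
The schedule and the initial point $x_0$ do not depend on $u$. Bilevel optimization and hyperparameter learning require the derivative $D\psi(u)$. Automatic differentiation (AD), or unrolling, estimates it by the derivative iterates
$$
Dx_{k+1}(u)=\big(I-\alpha_k\nabla_x^2f(x_k,u)\big)Dx_k(u)-\alpha_kD_u\nabla_xf(x_k,u),\qquad Dx_0=0. \tag{$\mathcal{DG}$}
$$
A schedule is normally designed with only $(\mathcal G)$ in mind. We ask for which schedules $(\mathcal{DG})$ then converges as well.

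### 1.1 Convergence of Automatic Differentiation

Convergence of derivative iterates was proved by Gilbert [Gil92] for a fixed contractive update, by Beck [Bec94] for convergent sequences of updates, and by Griewank et al. [GBC+93] for contractive preconditioned iterations. Gradient descent was treated in [MO20] and stochastic gradient descent in [IPV24]. Transient growth of the derivative error is studied in [SGB+22, MKO26].

Our starting point is the work of Mehmood and Ochs [MO24], who allow updates that do not converge. They consider proximal gradient descent on $f+g$, where $f$ is $C^2$ and $g$ is partly smooth, under non-degeneracy and restricted positive definiteness. They prove that the derivatives along a convergent run, started near the solution, converge when
$$
0<\underline\alpha\le\alpha_k\le\bar\alpha<2/L. \tag{1}
$$
With Lipschitz second derivatives they also obtain a linear rate. It is the worse of the rate of the iterates and the limit superior of the one-step contraction factors.

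The closest negative results concern momentum. Bolte, Pauwels and Vaiter [BPV22] show that nonsmooth AD of the heavy-ball method can diverge at one parameter of a problem that is not $C^2$. Attia and Koren [AK21] prove exponential instability of Nesterov's method by placing curvature along a precomputed trajectory. Our examples are also built along a trajectory.

### 1.2 Step Sizes beyond One-Step Contraction

Several schedules of interest violate (1). These include periodic long steps [Gri24], silver steps [AP25] and anytime accelerated schedules [ZLD+25]. The experiments of [MO24] themselves include steps drawn uniformly from $(0,2/(3L))$ and from $(4/(3L),2/L)$. Recent lower bounds for predetermined schedules [JH26, LY26] concern the speed of optimization. We know of no earlier characterization of the schedules for which the derivatives converge.

### 1.3 Contributions

(i) We characterize the schedules for which convergence of the iterates implies convergence of the derivatives on every $C^2$ problem with curvature in $[\mu,L]$ (Theorem 3).

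(ii) For every other schedule that minimizes the quadratics of this class, we construct a three-dimensional problem and a starting point for which AD fails at every parameter (Theorem 4). For uniform random steps in $(4/(3L),2/L)$, we obtain almost sure failure at one parameter of a problem that does not depend on the draw (Theorem 7).

(iii) For steps bounded away from zero and Lipschitz second derivatives, we show that a linear worst-case rate of the iterates passes to the derivatives, without any contraction hypothesis (Theorem 10). For every Hölder exponent $\gamma<1$, the derivatives can instead diverge exponentially at every parameter (Theorem 12).

Our counterexamples have $g=0$ and belong to the problem class of [MO24], so they limit any extension of its convergence theorem. Our positive results are proved only for $g=0$.

### 1.4 Notation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. The symbol $D$ without a subscript differentiates in all variables. We put $\omega(t):=(\cos t,\sin t)$. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[3/4,\infty)$.

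## 2 Differentiation under Continuous Second Derivatives

### 2.1 Problem Setting

Fix $0<\mu<L$. Let $\mathcal F$ be the class of problems, in all finite dimensions, that satisfy the following assumption.

**Assumption 1.** The function $f:\mathbb R^n\times\mathbb R^p\to\mathbb R$ is $C^2$, and $\mu I\preceq\nabla_x^2f\preceq LI$ everywhere.

As in [MO24], convergence of the iterates is taken as a hypothesis.

**Definition 2.** A schedule is *reliable* if, for all $f\in\mathcal F$, $x_0$ and $u^*$,
$$
x_k(u^*)\to\psi(u^*)\quad\Longrightarrow\quad Dx_k(u^*)\to D\psi(u^*).
$$

For $0\le j\le k$, define
$$
\Phi_{j,k}(\lambda):=\prod_{i=j}^{k-1}(1-\alpha_i\lambda),\qquad
\pi_{j,k}:=\max_{[\mu,L]}|\Phi_{j,k}|,\qquad
T_{j,k}(\lambda):=\sum_{i=j}^{k-1}\alpha_i|\Phi_{i+1,k}(\lambda)|.
$$
A schedule *minimizes quadratics* if $\Phi_{0,k}(\lambda)\to0$ for every $\lambda\in[\mu,L]$.

### 2.2 Implicit Differentiation

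Fix $u^*$ and write
$$
x^*:=\psi(u^*),\qquad A:=\nabla_x^2f(x^*,u^*),\qquad J(x):=D\nabla_xf(x,u^*).
$$
By the implicit function theorem, $\psi$ is $C^1$ and $AD\psi(u^*)+D_u\nabla_xf(x^*,u^*)=0$. Hence the error $d_k:=Dx_k(u^*)-D\psi(u^*)$ satisfies
$$
d_{k+1}=(I-\alpha_kA)d_k-\alpha_k\big(J(x_k)-J(x^*)\big)\begin{bmatrix}d_k+D\psi(u^*)\\ I\end{bmatrix}. \tag{2}
$$

### 2.3 Automatic Differentiation

The following theorem gives the exact replacement for (1).

**Theorem 3.** *For any schedule, the following are equivalent.*

*(i) The schedule is reliable.*

*(ii) $\sum_k\alpha_k=\infty$, and $\sup_kT_{0,k}(\lambda)<\infty$ for every $\lambda\in[\mu,L]$.*

*(iii) $\sum_k\alpha_k=\infty$, $\sup_k\alpha_k<\infty$, and there are $C,c>0$ such that*
$$
\pi_{j,k}\le C\exp\Big(-c\sum_{i=j}^{k-1}\alpha_i\Big)\qquad\text{for all }0\le j\le k. \tag{3}
$$

*Proof.* See Section B.1.

Condition (ii) has the form of the Silverman–Toeplitz condition [Toe11], and its relation to (iii) is a version of Perron's bounded-input criterion [Per30]. Those criteria concern arbitrary inputs to a linear recursion. The inputs in (2) must instead come from a single objective, along its own trajectory. The curvature bounds must also be respected when $\lambda$ equals $\mu$ or $L$. The next result meets these requirements for all parameters at once.

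**Theorem 4.** *Suppose that a schedule minimizes quadratics and violates Theorem 3(ii). Then there are $f\in\mathcal F$ on $\mathbb R^3\times\mathbb R$ with $\psi\equiv0$, and $\nu\in(\mu,L)$, such that the run from $x_0=(1,0,0)$ satisfies*
$$
\sup_{u\in\mathbb R}|x_k(u)|\le2|\Phi_{0,k}(\nu)|\to0,\qquad
\limsup_{k\to\infty}\ \inf_{u\in\mathbb R}|Dx_k(u)|=\infty.
$$

*Proof.* See Section B.2.

In particular, the iterates in this example converge linearly whenever the schedule converges linearly on quadratics.

**Corollary 5.**

*(i) If $\sup_k\alpha_k<2/L$ and $\sum_k\alpha_k=\infty$, the schedule is reliable.*

*(ii) A schedule of period $N$ is reliable if and only if $\pi_{0,N}<1$.*

*(iii) No unbounded schedule is reliable.*

*(iv) A schedule is not reliable if, for every $N$, it has $N$ consecutive steps of size at least $(2-1/N)/L$. For steps in $[\underline\alpha,2/L]$ with $\underline\alpha>0$, this is the only obstruction.*

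*(v) Positive i.i.d. steps are almost surely reliable if their essential supremum is below $2/L$. Otherwise they are almost surely not reliable.*

*Proof.* See Section B.3.

**Remark 6.** Part (ii) permits steps larger than $2/L$. Part (iii), however, excludes every infinite schedule whose worst-case objective gap on smooth convex functions is $o(1/k)$, even along a subsequence.

This follows from the standard Huber example [DT14]. Put $S:=\sum_{i<k}\alpha_i$. Starting at distance one, the Huber function with curvature $L$ and slope $1/(2S+1/L)$ leaves the gap $1/(4S+2/L)$ after $k$ steps. Bounded steps therefore give a gap of order at least $1/k$. In particular, Theorem 4 applies to the anytime schedule of [ZLD+25].

### 2.4 Random Step Sizes

By Corollary 5(v), uniform steps in $(0,2/(3L))$ are almost surely reliable, while uniform steps in $(4/(3L),2/L)$ are not. The problem supplied by Theorem 4 depends on the realized steps. For failure at a single parameter, this dependence can be removed.

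**Theorem 7.** *Let the $\alpha_k$ be independent and uniform on $(4/(3L),2/L)$. There are a deterministic $f\in\mathcal F$ on $\mathbb R^2\times\mathbb R$ with $\psi\equiv0$, and $q<1$, such that the run from $x_0=(1,0)$ almost surely satisfies*
$$
|x_k(0)|\le q^k\quad\text{for all }k,\qquad \limsup_{k\to\infty}|Dx_k(0)|=\infty.
$$

*Proof.* See Section B.4.

## 3 Differentiation under Lipschitz and Hölder Second Derivatives

The examples of Section 2 use second derivatives with a poor modulus of continuity. We now determine, on the Hölder scale, how much regularity makes the upper bound on the steps unnecessary.

### 3.1 Problem Setting

The worst-case error of the schedule is
$$
r_k:=\sup\frac{|x_k(u)-\psi(u)|}{|x_0-\psi(u)|},
$$
where the supremum is over $f\in\mathcal F$, $u$ and $x_0\ne\psi(u)$. The usual one-step estimate gives
$$
r_k\le\prod_{i<k}\max\big(|1-\alpha_i\mu|,|1-\alpha_iL|\big). \tag{4}
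$$
For long-step schedules, $r_k$ can be much smaller than this product.

**Assumption 8.** As $x\to x^*$, we have $\|J(x)-J(x^*)\|=O(|x-x^*|)$.

This holds at every parameter if $D^2f$ is locally Lipschitz.

### 3.2 A Lower Bound for the Worst-Case Error

The quantity $r_k$ describes runs that start at time zero. Recursion (2) also involves late stretches of the schedule, and these may expand strongly. The next lemma connects the two. It says that a single objective can nearly attain the worst quadratic behaviour on each of several consecutive stretches.

**Lemma 9.** *Suppose that $\alpha_i\ge\underline\alpha>0$ for all $i$. There is $C_1=C_1(\mu,L,\underline\alpha)$ with the following property. For $m\ge0$ and integers $-1=j_0<j_1<\dots<j_m<j_{m+1}=k$,*
$$
\prod_{\ell=0}^m\pi_{j_\ell+1,j_{\ell+1}}\prod_{\ell=1}^m\alpha_{j_\ell}
\ \le\ 2(k+1)^2\,r_k\prod_{\ell=1}^mC_1(j_\ell+1)^6. \tag{5}
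$$

*Proof.* See Section C.1.

The proof passes the error to new coordinates at selected steps, a device familiar from oracle lower bounds [NY83].

### 3.3 Automatic Differentiation

**Theorem 10.** *Suppose that $\inf_k\alpha_k>0$, that Assumptions 1 and 8 hold, and that $\sum_kk^6|x_k(u^*)-x^*|<\infty$. Then there is $C$ such that*
$$
\|Dx_k(u^*)-D\psi(u^*)\|\le Ck^9r_k\qquad\text{for all }k\ge1.
$$
*In particular, suppose that $\inf_k\alpha_k>0$ and $r_k=O(q^k)$ with $q<1$. Then, for every $f\in\mathcal F$ with locally Lipschitz second derivatives, the derivative error is $O(k^9q^k)$ at every parameter and from every initial point.*

*Proof.* See Section C.2.

**Remark 11.** (i) The steps may be unbounded, and the one-step factors may exceed one for arbitrarily long stretches. We do not claim that the exponents $6$ and $9$ are optimal.

(ii) For the random steps of Theorem 7, $r_k$ decays geometrically almost surely, by (4) and the law of large numbers. These steps are therefore safe on problems in $\mathcal F$ with Lipschitz second derivatives, in agreement with the smooth experiment of [MO24].

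No Hölder exponent below one can replace the Lipschitz condition, even for steps that barely exceed $2/L$.

**Theorem 12.** *Let $\gamma\in(0,1)$ and $\bar\alpha\in(2/L,2/\mu)$. There is a schedule taking two values, $\bar\alpha$ and a value below $2/L$, with the following properties.*

*(i) There is $q<1$ such that $r_k\le q^k$ for all $k$.*

*(ii) There is $f\in\mathcal F$ on $\mathbb R^3\times\mathbb R$, with $\gamma$-Hölder second derivatives and $\psi\equiv0$, such that the run from $x_0=(1,0,0)$ satisfies*
$$
\limsup_{k\to\infty}\Big(\inf_{u\in\mathbb R}|Dx_k(u)|\Big)^{1/k}>1.
$$

*Proof.* See Section C.3.

## 4 Conclusion

For gradient descent on $C^2$ problems with curvature in $[\mu,L]$, the step size condition of [MO24] can be weakened to Theorem 3(iii) and no further. With Lipschitz second derivatives and steps bounded away from zero, a linear worst-case rate of the iterates is already enough. This implication fails for every smaller Hölder exponent. We have not characterized the schedules that work for general partly smooth regularizers.

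## A Preliminaries

### A.1 A Scalar Recursion

Consider the recursion with inputs $c_i$,
$$
\xi_{i+1}=(1-\alpha_i\lambda)\xi_i+\alpha_ic_i. \tag{6}
$$
Its solution is $\xi_k=\Phi_{j,k}(\lambda)\xi_j+\sum_{i=j}^{k-1}\alpha_i\Phi_{i+1,k}(\lambda)c_i$. Thus $T_{j,k}(\lambda)$ is the largest value of $|\xi_k|$ reachable from $\xi_j=0$ with $|c_i|\le1$. Telescoping gives
$$
\lambda\sum_{i=j}^{k-1}\alpha_i\Phi_{i+1,k}(\lambda)=1-\Phi_{j,k}(\lambda),
\qquad\text{so}\qquad|\Phi_{j,k}(\lambda)|\le1+\lambda T_{j,k}(\lambda). \tag{7}
$$

**Lemma 13.** *Let $\lambda,\tilde\lambda>0$ be distinct. Suppose that $\sup_kT_{0,k}(\lambda)=\infty$, and that the numbers $\Phi_{0,k}(\tilde\lambda)$ are nonzero and tend to zero. Let $s\ge0$ be an integer, $a>0$ and $0<H<a/|\tilde\lambda-\lambda|$. Then there are $t>s$ and inputs $|c_i|\le a$ for which (6), with $\tilde\lambda$ in place of $\lambda$, has a solution with*
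$$
\xi_s=\xi_t=0,\qquad\max_{s\le i\le t}|\xi_i|=H.
$$

*Proof.* We have $T_{0,k}=T_{s,k}+|\Phi_{s,k}|T_{0,s}$. By (7), it follows that $\sup_kT_{s,k}(\lambda)=\infty$.

Put $\eta:=|\tilde\lambda-\lambda|$ and $M:=\sup_kT_{s,k}(\tilde\lambda)$. We claim that $M\ge1/\eta$. A solution of (6) for $\lambda$ is also a solution for $\tilde\lambda$, with inputs $c_i+(\tilde\lambda-\lambda)\xi_i$. If $\xi_s=0$ and $|c_i|\le1$, then $X:=\max_{s\le i\le k}|\xi_i|$ therefore satisfies $X\le M(1+\eta X)$. If $\eta M<1$, this bounds $T_{s,k}(\lambda)$ uniformly in $k$, a contradiction.

Hence, for $\tilde\lambda$, inputs bounded by $a$ can produce $|\xi_k|\ge H$ at some time $k>s$. On $k\le i<t$, apply the constant input
$$
c=-\frac{\tilde\lambda\,\Phi_{k,t}(\tilde\lambda)\,\xi_k}{1-\Phi_{k,t}(\tilde\lambda)}.
$$
Since $\Phi_{k,t}(\tilde\lambda)\to0$, this input is defined and satisfies $|c|\le a$ for large $t$. By (7), it gives $\xi_t=0$. Finally, scale all inputs down so that the maximum of $|\xi_i|$ equals $H$. ∎

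### A.2 Building Problems from Local Pieces

Write $x=(z,y)\in\mathbb R\times\mathbb R^d$. For $\lambda\in[\mu,L]$, $\nu\in(\mu,L)\setminus\{\lambda\}$ and integers $b\ge1$, put
$$
\theta_b:=e^{-b},\qquad\lambda_b:=\lambda-(\lambda-\nu)\theta_b.
$$
The next lemma leaves room for perturbations even if $\lambda$ is an endpoint of $[\mu,L]$.

**Lemma 14.** *There is an absolute constant $\Gamma>1$ such that, given $\lambda,\nu$ as above and $C>0$, the following holds for all sufficiently large $b_0$. For $b\ge b_0$, let*
$$
R_b=\{x:a_b<|x|<a_b'\},\qquad 0<a_b<a_b',\qquad \Gamma a_{b+1}'\le a_b.
$$
*Let $h_b(x,u)$ be smooth, vanish for $x\notin R_b$, and satisfy*
$$
\|\nabla_x^2h_b\|\le C\theta_b^{7/6},\qquad\|D^2h_b\|\le C\theta_b^{1/6}. \tag{8}
$$
*Then there is a function $\Lambda(x)$, smooth for $x\ne0$, with values between $\nu$ and $\lambda$ and equal to $\lambda_b$ on $R_b$, such that*
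$$
f(x,u):=\tfrac12\nu z^2+\tfrac12\Lambda(x)|y|^2+\sum_{b\ge b_0}h_b(x,u) \tag{9}
$$
*belongs to $\mathcal F$ and has $\psi\equiv0$.*

*Proof.* For a sufficiently large absolute $\Gamma$, there is a smooth nondecreasing function $\tau:\mathbb R\to[b_0,\infty)$ with $|\tau'|,|\tau''|\le1/7$ and $\tau(-\log|x|)=b$ on $R_b$. Set
$$
\theta(x):=e^{-\tau(-\log|x|)},\qquad\theta(0):=0,\qquad\Lambda:=\lambda-(\lambda-\nu)\theta.
$$
The function $\theta$ is continuous. For $x\ne0$,
$$
|\nabla\theta|\le\frac{\theta}{7|x|},\qquad\|\nabla^2\theta\|\le\frac{3\theta}{7|x|^2}.
$$
Let $\Pi$ be the projection onto the $y$-coordinates, and let $G:=\frac12(1-\theta)|y|^2$. The product rule gives
$$
\|\nabla^2G-(1-\theta)\Pi\|\le\theta/2.
$$
Hence $G$ is $C^2$, including at zero, and the spectrum of $\nabla^2G$ lies in $[-\theta/2,1-\theta/2]$.

The first two terms of (9) add up to $\frac12\nu|x|^2+(\lambda-\nu)G$. For large $b_0$, the Hessian of this function therefore has spectrum in
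$$
\big[\mu+\tfrac12|\lambda-\nu|\theta,\ L-\tfrac12|\lambda-\nu|\theta\big].
$$
The shells $R_b$ are disjoint, and $C\theta_b^{7/6}\le\frac12|\lambda-\nu|\theta_b$ for large $b$. Adding the $h_b$ thus preserves the curvature bounds.

Each $h_b$ and its first derivatives vanish at $x=0$, and $\sum_b\theta_b^{1/6}<\infty$. By (8), the series converges locally uniformly together with its first two derivatives. So $f$ is $C^2$ and $\nabla_xf(0,u)=0$. ∎

### A.3 Two Polynomial Estimates

**Lemma 15.** *(i) Let $P$ be a real polynomial of degree less than $N$, and put $\eta:=(L-\mu)/(12N^2)$. There is an interval $W\subset[\mu+\eta,L-\eta]$ of length $\eta$ on which $|P|\ge\frac12\max_{[\mu,L]}|P|$.*

*(ii) Suppose that $\alpha_i\ge\underline\alpha>0$ for all $i$, and put $R:=\max(L,1/\underline\alpha)$. For $j<k$ and $\varepsilon>0$, the set of $\lambda\in[\mu,L]$ with $\big|\log|\Phi_{j,k}(\lambda)|\big|\le\varepsilon$ has measure at most $4R\sqrt\varepsilon$.*

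*Proof.* (i) Markov's inequality [BE95] gives $\max|P'|\le2N^2\max|P|/(L-\mu)$ on $[\mu,L]$. Take a subinterval of length $3\eta$ that has a maximizer of $|P|$ as an endpoint. Its middle third is the required $W$.

(ii) The roots of $\Phi_{j,k}$ lie in $(0,R]$. They cut $(0,R)$ into open intervals, each of which has a root as an endpoint. On such an interval, of length $l$, the function $\varphi:=\log|\Phi_{j,k}|$ satisfies
$$
\varphi''(\lambda)=-\sum_{i=j}^{k-1}(\lambda-1/\alpha_i)^{-2}\le-l^{-2}.
$$
Suppose that $\{|\varphi|\le\varepsilon\}$ has measure greater than $4l\sqrt\varepsilon$ in this interval. Then it contains points $t_1<t_2<t_3$ with both gaps greater than $2l\sqrt\varepsilon$. Strong concavity gives
$$
\varphi(t_2)\ge-\varepsilon+\frac{(t_2-t_1)(t_3-t_2)}{2l^2}>\varepsilon,
$$
a contradiction. Summing over the intervals proves the bound. ∎

## B Proofs of Section 2

### B.1 Proof of Theorem 3

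**(i) implies (ii).** Take $f(x,u)=\frac\lambda2(x-u)^2$ with $x_0=u^*=0$. The iterates equal the solution, and $Dx_k(0)=1-\Phi_{0,k}(\lambda)$. A reliable schedule therefore minimizes quadratics. Now (ii) follows from Theorem 4, whose proof does not use Theorem 3.

**(ii) implies (iii).** Fix $\lambda\in[\mu,L]$. Define
$$
S_0:=1/\lambda,\qquad S_{k+1}:=|1-\alpha_k\lambda|S_k+\alpha_k.
$$
By induction, $S_k\ge1/\lambda$. Moreover, $S_k=T_{0,k}(\lambda)+|\Phi_{0,k}(\lambda)|/\lambda$, so (7) gives $M:=\sup_kS_k<\infty$. In particular, $\alpha_k\le M$.

If $|\tilde\lambda-\lambda|\le1/(2M)$, then
$$
|1-\alpha_k\tilde\lambda|S_k\le S_{k+1}-\alpha_k/2\le S_{k+1}e^{-\alpha_k/(2M)}.
$$
Multiplying these inequalities yields
$$
|\Phi_{j,k}(\tilde\lambda)|\le\lambda M\exp\Big(-\frac1{2M}\sum_{i=j}^{k-1}\alpha_i\Big).
$$
Finitely many such neighbourhoods cover $[\mu,L]$, which proves (3).

**(iii) implies (i).** Let $\bar\alpha:=\sup_k\alpha_k$. Comparing the sum with an integral, (3) gives
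$$
\sum_{j<k}\alpha_j\pi_{j+1,k}\le B:=Ce^{c\bar\alpha}/c.
$$
Suppose that $x_k(u^*)\to x^*$, and let $\varepsilon>0$. Since $J$ is continuous, the last term of (2) has norm at most $\alpha_k\varepsilon(1+\|d_k\|)$ from some index $K$ on. For $k>K$, it follows that
$$
\|d_k\|\le\pi_{K,k}\|d_K\|+B\varepsilon\Big(1+\max_{K\le j<k}\|d_j\|\Big).
$$
The choice $\varepsilon=1/(2B)$ shows that $(d_k)$ is bounded. Also $\pi_{K,k}\to0$ as $k\to\infty$. Hence $\limsup_k\|d_k\|\le B\varepsilon(1+\sup_j\|d_j\|)$ for every $\varepsilon>0$, and $d_k\to0$. ∎

### B.2 Proof of Theorem 4

If the steps were summable, $\Phi_{0,k}(\lambda)$ would have a nonzero limit whenever $\lambda\notin\{1/\alpha_i\}$. So $\sum_k\alpha_k=\infty$, and there is $\lambda\in[\mu,L]$ with $\sup_kT_{0,k}(\lambda)=\infty$.

We use $x=(z,y)\in\mathbb R\times\mathbb R^2$. The coordinate $z$ identifies the iteration number, and $y$ carries the derivative.

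**Step 1: The first coordinate.** Choose $\nu\in(\mu,L)\setminus\{\lambda\}$ such that

- the numbers $z_k:=\Phi_{0,k}(\nu)$ are nonzero and pairwise distinct;
- no $\lambda_b$ equals any $1/\alpha_i$.

These conditions exclude only countably many values of $\nu$. By hypothesis, $z_k\to0$.

**Step 2: The inputs.** Take $b_0$ large. We choose time intervals $I_b=\{s_b,\dots,t_b-1\}$ successively for $b\ge b_0$. Given $s_b$, apply Lemma 13 with $\tilde\lambda=\lambda_b$, $a=\theta_b^{2/3}$ and $H=\theta_b^{-1/6}$. This is allowed once $|\lambda-\nu|\theta_b^{1/6}<1$. We obtain $t_b$ and sequences such that, for $j\in I_b$,
$$
\xi_{j+1}=(1-\alpha_j\lambda_b)\xi_j+\alpha_jc_j,\qquad |c_j|\le\theta_b^{2/3}, \tag{10}
$$
with $\xi_{s_b}=\xi_{t_b}=0$ and $\max_{j\in I_b}|\xi_j|=\theta_b^{-1/6}$.

Let $R_b$ be the shell with radii
$$
a_b:=\tfrac12\min_{j\in I_b}|z_j|,\qquad a_b':=2\max_{j\in I_b}|z_j|.
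$$
Then choose $s_{b+1}>t_b$ so large that $2\Gamma|z_j|\le a_b$ for all $j\ge s_{b+1}$.

**Step 3: The objective.** Choose $\delta_b>0$ smaller than $|z_j|/2$ and $|z_j-z_i|/2$ for all $j\in I_b$ and all $i\ne j$. This is possible because the $z_i$ are distinct, nonzero and tend to zero. Put $w_b:=\theta_b^{1/2}\delta_b$ and
$$
h_b(x,u):=-\sum_{j\in I_b}c_jw_b\,\big\langle y,\omega(u/w_b)\big\rangle\,\chi\Big(\frac{|x-(z_j,0)|}{\delta_b}\Big).
$$
In the variable $x$, the summands are supported in disjoint balls inside $R_b$. Up to an absolute constant, their $xx$, $xu$ and $uu$ derivatives are bounded, respectively, by
$$
|c_j|w_b/\delta_b\le\theta_b^{7/6},\qquad|c_j|\le\theta_b^{2/3},\qquad|c_j|\delta_b/w_b\le\theta_b^{1/6}.
$$
Thus (8) holds. Lemma 14 provides $f\in\mathcal F$ of the form (9), with $\psi\equiv0$.

**Step 4: The trajectory.** We claim that, for every $u$,
$$
x_j(u)=\begin{cases}\big(z_j,\ \xi_jw_b\,\omega(u/w_b)\big),&j\in I_b,\\ (z_j,0),&j\notin\bigcup_bI_b.\end{cases} \tag{11}
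$$
This holds for $j=0$. Assume it at time $j$.

If $j$ lies in no $I_b$, then $(z_j,0)$ lies outside all the balls, and the gradient there is $(\nu z_j,0)$. The next iterate is $(z_{j+1},0)$. This agrees with (11), since $\xi_{s_b}=0$.

If $j\in I_b$, the $y$-component $y_j$ satisfies $|y_j|\le\theta_b^{1/3}\delta_b<\delta_b/2$. Near $x_j(u)$, the $j$th cutoff therefore equals one and $\Lambda=\lambda_b$. The gradient is
$$
\big(\nu z_j,\ \lambda_by_j-c_jw_b\,\omega(u/w_b)\big).
$$
Now (10) and $\xi_{t_b}=0$ give (11) at time $j+1$.

By (11), $|x_j(u)|\le2|z_j|$ for all $j$ and $u$. For $j\in I_b$, we also have $|Dx_j(u)|=|\xi_j|$ for every $u$. The maximum of this quantity over $I_b$ is $\theta_b^{-1/6}$, which tends to infinity. ∎

### B.3 Proof of Corollary 5

We check Theorem 3(iii).

(i) Put $c:=\min(\mu,\,2/\sup_k\alpha_k-L)>0$. Then $|1-\alpha_k\lambda|\le1-c\alpha_k$ on $[\mu,L]$, which gives (3).

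(ii) The product over any $N$ consecutive steps is $\Phi_{0,N}$. So $\pi_{0,N}<1$ implies (3). Conversely, $\pi_{0,mN}=\pi_{0,N}^m$ must tend to zero.

(iii) This is immediate.

(iv) For $N\ge2$, such a run of steps has sum at least $N/L$. Its product at $\lambda=L$ has modulus at least $(1-1/N)^N\ge1/4$. This contradicts (3) for large $N$.

Conversely, let the steps lie in $[\underline\alpha,2/L]$, and suppose that for some $N$ no such run exists. All factors have modulus at most one on $[\mu,L]$. Among any $N$ consecutive factors, one has modulus at most $\max(1-\underline\alpha\mu,\,1-1/N)<1$. This gives (3).

(v) In the first case, (i) applies almost surely. In the second, a step is at least $(2-1/N)/L$ with positive probability for every $N$. Hence the runs in (iv) occur almost surely. ∎

### B.4 Proof of Theorem 7

We use Lemma 14 with $d=1$, $\lambda=L$ and $\max(\mu,3L/4)<\nu<L$. Put
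$$
\sigma:=\frac{4\nu}{3L}-1>0,\qquad q:=\frac{2\nu}L-1<1.
$$
For every draw, $z_k:=\Phi_{0,k}(\nu)$ has sign $(-1)^k$ and satisfies $\sigma^k\le|z_k|\le q^k$.

**Step 1: The objective.** Let $N_b:=\lceil1/\theta_b\rceil$. Choose deterministic time intervals $I_b=\{s_b,\dots,t_b-1\}$ successively for $b\ge b_0$. Take $I_b$ so long that, with probability at least $1-2^{-b}$, it contains $N_b$ consecutive steps with $\alpha_kL\ge2-\theta_b$. Let $R_b$ have radii $\sigma^{t_b}/4$ and $6q^{s_b}$. Take $s_{b+1}>t_b$ so large that the shells are separated as Lemma 14 requires.

Choose smooth functions $\beta_b:\mathbb R\to[0,1]$, with first and second derivatives bounded independently of $b$, such that
$$
\beta_b(\log|z|)=\begin{cases}1,&|z|\in[\sigma^{t_b},q^{s_b}],\\0,&|z|\notin[\sigma^{t_b}/3,\,3q^{s_b}].\end{cases}
$$
Define
$$
G(z,y,t):=-\operatorname{sign}(z)\,yt\,\chi(|y/z|)\,\chi(|t/z|),\qquad G(0,y,t):=0.
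$$
This function is smooth away from the origin, positively homogeneous of degree two, and supported in $\{|y|,|t|\le|z|\}$. Hence the second derivatives of $\beta_b(\log|z|)G$ are bounded independently of $b$. Consequently,
$$
h_b(z,y,u):=\theta_b^{7/6}\,\beta_b(\log|z|)\,G\big(z,y,u/\theta_b^{1/2}\big)
$$
is smooth, vanishes for $x\notin R_b$, and satisfies (8). Let $f$ be given by (9).

**Step 2: The derivative iterates.** All $h_b$ vanish at $u=0$, so $x_k(0)=(z_k,0)$. At this point,
$$
\nabla_x^2f=\operatorname{diag}(\nu,\Lambda_k),\qquad D_u\nabla_xf=\big(0,-(-1)^kc_k\big),
$$
where $\Lambda_k\in[\nu,L]$ and $c_k\ge0$. For $k\in I_b$, we have $\Lambda_k=\lambda_b\ge L(1-\theta_b)$ and $c_k=\theta_b^{2/3}$.

Write $Dx_k(0)=(0,(-1)^{k-1}\zeta_k)$. Then $(\mathcal{DG})$ becomes
$$
\zeta_{k+1}=(\alpha_k\Lambda_k-1)\zeta_k+\alpha_kc_k,\qquad\zeta_0=0.
$$
All coefficients are nonnegative, so $\zeta_k\ge0$. During a run of $N_b$ steps as in Step 1, we have $\alpha_k\Lambda_k-1\ge1-3\theta_b$ and $\alpha_k\ge1/L$. At the end of the run,
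$$
\zeta_k\ge L^{-1}N_b\,\theta_b^{2/3}(1-3\theta_b)^{N_b}.
$$
The right-hand side is asymptotic to $L^{-1}e^{-3}\theta_b^{-1/3}$, which tends to infinity. By the Borel–Cantelli lemma, almost surely all but finitely many $I_b$ contain such a run. ∎

## C Proofs of Section 3

### C.1 Proof of Lemma 9

We construct an objective with blocks of variables $y_0,\dots,y_m$. Block $\ell$ will nearly attain the worst quadratic behaviour between times $j_\ell+1$ and $j_{\ell+1}$.

For $0\le\ell\le m$, put
$$
Q_\ell:=\Phi_{j_\ell+1,j_{\ell+1}},\quad p_\ell:=\pi_{j_\ell+1,j_{\ell+1}},\quad
\eta_\ell:=\frac{L-\mu}{12(j_{\ell+1}+1)^2},\quad\varepsilon_\ell:=\frac{\eta_\ell^2}{128R^2},
$$
where $R$ is as in Lemma 15. The $\eta_\ell$ decrease, and $\varepsilon_\ell<1/2$. Lemma 15(i) gives an interval $W_\ell\subset[\mu+\eta_\ell,L-\eta_\ell]$ of length $\eta_\ell$ on which $|Q_\ell|\ge p_\ell/2$.

For $0\le i\le k$, define $P_{\ell,i}:=\Phi_{j_\ell+1,i}$ if $i>j_\ell$, and $P_{\ell,i}:=0$ otherwise.

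**Step 1: Separation of the iterates.** Let $j:=j_{\ell+1}$ and $i\ne j$. On $W_\ell$, the ratio $P_{\ell,i}/Q_\ell$ is one of $0$, $\Phi_{j,i}$ and $1/\Phi_{i,j}$. If a number is within $\varepsilon_\ell$ of one, its logarithm has modulus at most $2\varepsilon_\ell$. By Lemma 15(ii), the ratio is therefore within $\varepsilon_\ell$ of one on a set of measure at most $4R\sqrt{2\varepsilon_\ell}=\eta_\ell/2$. Hence
$$
\frac1{\eta_\ell}\int_{W_\ell}(P_{\ell,i}-Q_\ell)^2\,d\lambda\ge\frac{p_\ell^2\varepsilon_\ell^2}8.
$$

Let $A_\ell$ be the diagonal matrix formed from $N$ equally spaced points of $W_\ell$. Let $e:=N^{-1/2}(1,\dots,1)$ and $v_{\ell,i}:=P_{\ell,i}(A_\ell)e$. There are finitely many pairs $(\ell,i)$. For large $N$, convergence of Riemann sums thus gives
$$
|v_{\ell,i}-v_{\ell,j_{\ell+1}}|\ge p_\ell\varepsilon_\ell/3\quad(i\ne j_{\ell+1}),\qquad|v_{\ell,j_{\ell+1}}|\ge p_\ell/2. \tag{12}
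$$

**Step 2: The objective.** For a unit vector $e'$, the Hessian of $w\mapsto\langle e',w\rangle\chi(|w|)$ is bounded by a constant $C_\chi$ that does not depend on the dimension. Set $a_0:=1$. For $0\le\ell<m$, define
$$
\rho_\ell:=\frac{a_\ell p_\ell\varepsilon_\ell}3,\qquad\beta_\ell:=\frac{\eta_{\ell+1}}{2C_\chi},\qquad a_{\ell+1}:=\alpha_{j_{\ell+1}}\beta_\ell\rho_\ell,
$$
and
$$
h_\ell(y):=-\beta_\ell\rho_\ell\,\langle e,y_{\ell+1}\rangle\,
\chi\Big(\frac{|(y_\ell-a_\ell v_{\ell,j_{\ell+1}},\ y_{\ell+1})|}{\rho_\ell}\Big).
$$
On $(\mathbb R^N)^{m+1}$, consider the parameter-independent objective
$$
f(y):=\frac12\sum_{\ell=0}^m\langle y_\ell,A_\ell y_\ell\rangle+\sum_{\ell=0}^{m-1}h_\ell(y).
$$
For every direction $w=(w_0,\dots,w_m)$,
$$
\Big|\sum_{\ell<m}\nabla^2h_\ell[w,w]\Big|
\le\sum_{\ell<m}\frac{\eta_{\ell+1}}2\big(|w_\ell|^2+|w_{\ell+1}|^2\big)
\le\sum_{\ell\le m}\eta_\ell|w_\ell|^2.
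$$
The spectrum of $A_\ell$ lies in $[\mu+\eta_\ell,L-\eta_\ell]$, so $f\in\mathcal F$. By (12), every $h_\ell$ vanishes near zero. Thus zero is the minimizer.

**Step 3: The trajectory.** Start at the unit vector $(e,0,\dots,0)$. We claim that the iterate at time $i\le k$ is $(a_\ell v_{\ell,i})_{\ell=0}^m$.

At this point, (12) gives $\nabla h_\ell=0$ unless $i=j_{\ell+1}$. If $i=j_{\ell+1}$, then $y_{\ell+1}=0$ and the argument of the cutoff is zero. The only nonzero block of $\nabla h_\ell$ is then block $\ell+1$, which equals $-\beta_\ell\rho_\ell e$. The gradient step sets that block to $a_{\ell+1}e$. All other updates multiply block $\ell$ by $I-\alpha_iA_\ell$. The claim follows by induction.

Consequently,
$$
r_k\ge\frac{a_mp_m}2=\frac{p_m}2\prod_{\ell=0}^{m-1}\frac{\alpha_{j_{\ell+1}}\,p_\ell\,\eta_{\ell+1}\eta_\ell^2}{768\,C_\chi R^2}.
$$
Finally,
$$
\prod_{\ell<m}\eta_{\ell+1}\eta_\ell^2=\frac{\eta_m}{\eta_0}\prod_{\ell<m}\eta_\ell^3,\qquad\frac{\eta_m}{\eta_0}\ge(k+1)^{-2}.
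$$
This proves (5) with $C_1:=768\,C_\chi R^2\big(12/(L-\mu)\big)^3$. ∎

### C.2 Proof of Theorem 10

Put $e_j:=x_j(u^*)-x^*$. Since $J$ is continuous, the bound in Assumption 8 extends to a ball around $x^*$ that contains all iterates. By Taylor's formula and (2), there is $M$ such that
$$
\begin{aligned}
|e_{j+1}-(I-\alpha_jA)e_j|&\le M\alpha_j|e_j|^2,\\
\|d_{j+1}-(I-\alpha_jA)d_j\|&\le M\alpha_j|e_j|(1+\|d_j\|).
\end{aligned}
$$
Fix $k\ge1$, and set
$$
V_j:=\max\big(\|d_j\|,\,k^7|e_j|\big),\qquad\varepsilon_j:=M\big(|e_j|+k^{-7}\big).
$$
The remainders in the recursions for $d_j$ and $k^7e_j$ are both bounded by $\alpha_j\varepsilon_jV_j$. Since $\|\Phi_{j,i}(A)\|\le\pi_{j,i}$, variation of constants gives
$$
V_i\le\pi_{0,i}V_0+\sum_{j<i}\pi_{j+1,i}\,\alpha_j\varepsilon_jV_j.
$$
Substitute this inequality into itself until only $V_0$ remains. The result has one term for each subset $\{j_1<\dots<j_m\}$ of $\{0,\dots,k-1\}$. With $j_0=-1$ and $j_{m+1}=k$,
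$$
V_k\le V_0\sum_{\{j_1<\dots<j_m\}}\ \prod_{\ell=0}^m\pi_{j_\ell+1,j_{\ell+1}}\prod_{\ell=1}^m\alpha_{j_\ell}\varepsilon_{j_\ell}.
$$
Applying Lemma 9 to each term yields
$$
V_k\le2(k+1)^2r_kV_0\prod_{j<k}\big(1+C_1(j+1)^6\varepsilon_j\big).
$$
The product is bounded independently of $k$, because
$$
\sum_{j<k}(j+1)^6\varepsilon_j\le M\Big(1+\sum_{j\ge0}(j+1)^6|e_j|\Big)<\infty.
$$
Since $V_0\le\|d_0\|+k^7|e_0|$, we obtain $\|d_k\|\le Ck^9r_k$. For the last assertion, the summability hypothesis follows from $|e_j|\le r_j|e_0|$. ∎

### C.3 Proof of Theorem 12

**Step 1: The schedule.** Since $\gamma<1$ and $\bar\alpha L-1>1$, there is $\eta>0$ with
$$
(1-\mu/L)^{-\gamma}<(\bar\alpha L-1)^\eta<(1-\mu/L)^{-1}.
$$
Choose $\mu<\nu<\lambda<L$, with $\nu$ close to $\mu$ and $\lambda$ close to $L$. By continuity, we can arrange that $2\lambda\ge\mu+L$, that $\bar\alpha\lambda>2$, that $0<|1-\bar\alpha\nu|<1$, and that
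$$
q_0:=(1-\mu/\lambda)(\bar\alpha L-1)^\eta<1<(1-\nu/\lambda)^\gamma(\bar\alpha\lambda-1)^\eta=:q_1.
$$
The schedule consists of phases $b=1,2,\dots$. Phase $b$ has $b!$ short steps of size $1/\lambda$, followed by $m_b:=\lfloor\eta\,b!\rfloor$ long steps of size $\bar\alpha$.

In (4), a short step contributes $1-\mu/\lambda$ and a long step contributes $\bar\alpha L-1$. An initial segment with $s$ short steps has at most $\eta s$ long steps. If its length is $k$, then $r_k\le q_0^s\le q_0^{k/(1+\eta)}$. This proves (i).

**Step 2: The objective.** The numbers $z_k:=\Phi_{0,k}(\nu)$ are nonzero and satisfy $|z_{k+1}|\le\sigma|z_k|$ for some $\sigma<1$. Let $j_b$ be the index of the last short step of phase $b$, and put $\delta_b:=(1-\sigma)|z_{j_b}|/3$. The intervals $[z_{j_b}-\delta_b,z_{j_b}+\delta_b]$ are disjoint. Each contains neither zero nor any other $z_k$.

For $x=(z,y)\in\mathbb R\times\mathbb R^2$ and $\varepsilon>0$, define
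$$
f(x,u):=\frac\nu2z^2+\frac\lambda2|y|^2-\varepsilon\sum_{b\ge2}\delta_b^{1+\gamma}\big\langle y,\omega(u/\delta_b)\big\rangle\,\chi\Big(\frac{|x-(z_{j_b},0)|}{\delta_b}\Big).
$$
For $0\le i\le3$, the derivatives of order $i$ of the $b$th summand are $O(\delta_b^{2+\gamma-i})$, uniformly in $b$. The series therefore converges in $C^2$.

Between two points at distance $t$, the Hessian of one summand changes by
$$
O\big(\min(\delta_b^\gamma,\ \delta_b^{\gamma-1}t)\big)=O(t^\gamma).
$$
The supports are disjoint, so at most two summands contribute. Thus $D^2f$ is $\gamma$-Hölder. For small $\varepsilon$, we have $f\in\mathcal F$ and $\psi\equiv0$.

**Step 3: The trajectory.** We show by induction that the first coordinate of $x_k(u)$ is $z_k$. At a time that is not one of the $j_b$ with $b\ge2$, the perturbation vanishes near the iterate, and the update is that of the quadratic.

For $b\ge2$, step $j_b-1$ is such an update and has size $1/\lambda$. It sets $y_{j_b}=0$. At time $j_b$, the cutoff therefore equals one near the iterate. The $z$-update is unchanged, which completes the induction, and
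$$
y_{j_b+1}(u)=\frac\varepsilon\lambda\,\delta_b^{1+\gamma}\,\omega(u/\delta_b).
$$
The next $m_b$ steps each multiply $y$ by $1-\bar\alpha\lambda$. At $k_b:=j_b+1+m_b$, we obtain, for every $u$,
$$
|Dx_{k_b}(u)|=\frac\varepsilon\lambda\,\delta_b^\gamma(\bar\alpha\lambda-1)^{m_b}.
$$
The phases before phase $b$ have total length $o(b!)$. Hence
$$
\log\delta_b=b!\log(1-\nu/\lambda)+o(b!),\qquad k_b=(1+\eta+o(1))\,b!.
$$
It follows that $\big(\inf_u|Dx_{k_b}(u)|\big)^{1/k_b}\to q_1^{1/(1+\eta)}>1$, which proves (ii). ∎
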